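\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{pf}{\noindent\textit{Proof:}~}{~$\Box$\medskip}

\begin{document}

\begin{center}
{\Large \textbf{Fine-Grained Matrix Multiplication in 3-Space:\\ Finite Automata, Semirings, and Path Problems}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\begin{abstract}
Stout showed that a 3-d mesh multiplies $n\times n$ matrices over a ring in $\Theta(n^{2/3})$ time, counting a processor of $\Omega(\log n)$ bits as unit volume and a scalar operation as unit time.
We remove both conventions.
One cellular automaton multiplies matrices of $g$-bit integers modulo $2^g$, stored in Z-order, in linear volume and $O((n^2g)^{1/3})$ time, which is optimal for all $n$ and $g$.
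The upper bound holds for any rings with polynomial-time arithmetic if $g$ is at most a small power of $n$.
We also obtain faster algorithms for the original mesh, using the usual operations on the bits of a word.
For row-major input, products modulo $q=n^{o(1)}$ take at most $(3+o(1))n^{2/3}$ steps.
So does transitive closure, for which the previous bound was $O(n^{2/3}\log n)$ and the constant 3 is optimal.
Finally, the $\Theta(n^{3/4})$ time of general matrix multiplication can be beaten for two path semirings.
On meshes of size $o(n^{9/4})$, $(\max,\min)$ products take $O(n^{35/48}\log n)$ time, while $(\min,+)$ products, and all-pairs distances without negative cycles, take $o(n^{3/4})$.
All of the algorithms are deterministic.
\end{abstract}

\section{Introduction}

If bits occupy volume and signals have bounded speed, then a computation that must bring $N$ bits together in 3-space takes $\Omega(N^{1/3})$ time.
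We ask whether matrix multiplication, and the problems built on it, can attain this limit.

The closest earlier work is that of Stout~\cite{Stout}.
His main result (Theorem~2 there) is that a 3-d mesh of $n^2$ processors multiplies $n\times n$ matrices over a ring in $\Theta(n^{2/3})$ time.
For arbitrary operations in place of addition and multiplication he obtains $\Theta(n^{3/4})$ time on $n^{9/4}$ processors.
Repeated squaring then solves path problems with an additional factor of $\log n$.

The exponent $2/3$ cannot be lowered.
However, as Stout points out, the theorem only approximates the physical limit, since each processor has $\Omega(\log n)$ bits and scalar arithmetic takes unit time.
Even for matrices over $GF(2)$, which have $n^2$ bits, the machine has volume $\Omega(n^2\log n)$ and a signal needs $\Omega(n^{2/3}\log^{1/3}n)$ time to cross it.
He leaves open the time needed when bits are counted, expecting that an answer would involve an assumption about parallelization.
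He also asks whether the logarithmic factors for path problems can be removed, and whether faster serial algorithms for bottleneck paths are of use on a mesh.

We address these three questions; see Table~\ref{tab}.
The main result, Theorem~\ref{thm:ca}, attains $O(N^{1/3})$ time on $O(N)$ finite automata.
It rests on a schedule in which only $O(n^{3/5})$ of the $O(n^{2/3})$ steps multiply scalars.
A whole block of entries can therefore serve as one scalar, provided blocks can be moved and added quickly.
It does not matter that multiplying them is slow.
On the ordinary mesh the same schedule multiplies packed or sparse matrices in less time than it takes to cross the machine.
This leads to an algorithm for transitive closure whose time is asymptotic to the diameter (Theorem~\ref{thm:tc}).

Serial algorithms have advanced since~\cite{Stout} appeared: the exponent of matrix multiplication over $\mathbb{C}$ is at most $9/4$~\cite{OpenAI}, and all-pairs shortest paths has a truly subcubic algorithm~\cite{AV}.
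These results do not charge for distance, and we know of no earlier improvement to the mesh bounds in the table.
Bit-level bounds have a long history in 2-d, e.g., for integer multiplication~\cite{BK}.
The techniques we borrow are credited where they are used.

\begin{table}
\begin{center}
\small
\begin{tabular}{|l|l|l|l|} \hline
Problem & Previous~\cite{Stout} & Here & \\ \hline
Product mod $2^g$, cellular automaton & open & $\Theta((n^2g)^{1/3})$ & Thm.~\ref{thm:ca}\\ \hline
Product mod $q=n^{o(1)}$ & $\Theta(n^{2/3})$ & $\le(3+o(1))n^{2/3}$ & Thm.~\ref{thm:three}\\
Ring product, $m\ge n$ inputs and outputs & $O(n^{2/3})$ & $O(n^{2/3}(m/n^2)^{1/75})$ & Thm.~\ref{thm:sparse}\\
$(\max,\min)$ product & $O(n^{3/4})$ & $O(n^{35/48}\log n)$ & Thm.~\ref{thm:maxmin}\\
$(\min,+)$ product & $O(n^{3/4})$ & $O(n^{3/4}/\log^{1/36}n)$ & Thm.~\ref{thm:minplus}\\ \hline
Transitive closure & $O(n^{2/3}\log n)$ & $(3+o(1))n^{2/3}$ & Thm.~\ref{thm:tc}\\
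All-pairs distances & $O(n^{3/4}\log n)$ & $o(n^{3/4})$ & Thm.~\ref{thm:apsp}\\
All-pairs bottleneck values & $O(n^{3/4}\log n)$ & $O(n^{35/48}\log^2 n)$ & Cor.~\ref{cor:apbp}\\ \hline
\end{tabular}
\caption{Times in 3-space. All rows but the first are for the mesh with words. The theorems give the input formats and mesh sizes.}\label{tab}
\end{center}
\hrulefill
\end{table}

\section{Mesh Models}

A \textit{mesh} is a cube of processors, each linked to its 6 neighbors, and its \textit{size} is the number of processors.
A processor knows $n$ and its own coordinates, and has $O(1)$ words of $\Theta(\log n)$ bits.
In one step it exchanges a word with each neighbor and performs $O(1)$ word operations: integer arithmetic, comparisons, shifts, and bitwise Boolean operations.
An element of an abstract ring, or a real weight, counts as one word.
Only ring operations are applied to the former, and only addition, subtraction and comparison to the latter.
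If the mesh is larger than the input then the input starts in a subcube.
Constant factors in the size affect only constant factors in the time, since a processor can simulate $O(1)$ others.

A \textit{cellular automaton} is a cube of identical synchronous finite-state cells, with the same links.
The states and transition rule are independent of the size of the cube.
A cell knows only which faces of the cube it lies on.

We write $\lg$ for $\log_2$, call an $n\times n$ matrix a matrix of \textit{order} $n$, and pad matrices when a block size does not divide the order.
Inputs are assumed to be sufficiently large.

\subsection{Previous Results Used}

\noindent\textbf{Data Movement:~~}
With $O(1)$ records per processor, a mesh of size $p$ can perform each of the following in $O(p^{1/3})$ time~\cite{TK,MS}: sorting, routing, prefix computation, concurrent read by key, and concurrent write with an associative, commutative combining operation.
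We call these \textit{data movements}.
Routing examines only the keys of the records.
\medskip

\noindent\textbf{Systolic Multiplication:~~}
The 2-d systolic algorithm brings each pair $A(i,k)$, $B(k,j)$ to a stationary accumulator for $C(i,j)$, in $O(n)$ steps overall.
A 3-d mesh of size $n^2$ can simulate it in $O(n)$ steps~\cite[Sections 2.1 and 3.1]{Stout}.
\medskip

\noindent\textbf{Bilinear Schemes:~~}
For every sufficiently large $b$ there are $a\le b^{2.56}$ and integers $u_{\rho ik}$, $v_{\rho kj}$, $w_{\rho ij}$ such that, for matrices of order $b$ over any ring,
\begin{equation}\label{eq:scheme}
(AB)_{ij}=\sum_{\rho=1}^{a} w_{\rho ij}\,A^{(\rho)}B^{(\rho)},\qquad
A^{(\rho)}=\sum_{i,k}u_{\rho ik}A_{ik},\qquad B^{(\rho)}=\sum_{k,j}v_{\rho kj}B_{kj}.
\end{equation}
This follows from Sch\"onhage's bound of $2.55$~\cite{Sch}.
His starting identity has integer coefficients, and tensor powers, extraction of coefficients, and recursion introduce no denominators.
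\medskip

\noindent\textbf{Firing Squad:~~}
A line of $\ell\ge 2$ finite automata, started from one end, can have all of its cells first enter a special state after exactly $2\ell-2$ steps~\cite{Waksman}.

\subsection{Using a Larger Mesh}

The next two lemmas are variants of Stout's technique of expanding into a larger mesh.

\begin{lemma}\label{lem:farm}
Suppose $r$ tasks share an input of $O(v)$ words, and each, given its index, produces an array of $O(v)$ words in $O(v^{1/3})$ time on a mesh of size $v$.
Then their entrywise combination under an associative, commutative, unit-time operation can be found in $O(r^{1/4}v^{1/3})$ time on a mesh of size $O(r^{3/4}v)$.
\end{lemma}
\begin{pf}
Use a $p\times p\times p$ arrangement of cubes of size $v$, where $p=\lceil r^{1/4}\rceil$.
Copy the input to all of them by shifting it along each axis in turn.
Each cube does at most $p$ tasks, accumulating the results, and these are combined by reversing the shifts.
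Each of the three phases takes $O(pv^{1/3})$ time.
\end{pf}

\begin{lemma}\label{lem:block}
Let $A,B,Z$ have order $n$, with $O(1)$ words per entry, and be divided into blocks of order $\beta$.
Let $C_{IJ}=\bigoplus_K f(A_{IK},B_{KJ},Z_{IJ})$, where $\oplus$ is entrywise maximum or minimum.
Suppose a mesh of size $\beta^2$ computes $f$ in $O(\theta\beta^{2/3})$ time, where $1\le\theta\le n/\beta$.
Then $C$ can be computed in $O(T)$ time on a mesh of size $O(T^3)$, where $T=n^{3/4}\theta^{1/4}\beta^{-1/12}$.
\end{lemma}
\begin{pf}
First let $\beta=1$, and put $p=\lceil n^{1/4}\theta^{3/4}\rceil$.
Split the problem into $p^3$ problems of order $\lceil n/p\rceil$, each with its own subcube.
The total size is $O(pn^2)=O(T^3)$, so distributing the operands and combining the results takes $O(T)$ time.
Systolic multiplication, with $Z$ kept at the accumulators, takes $O(\theta n/p)=O(T)$ time.
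For general $\beta$, apply this to order $n/\beta$ with each processor replaced by a cube of size $\beta^2$.
This multiplies the time and the edgelength by $O(\beta^{2/3})$.
\end{pf}

\section{Matrix Operations}

We begin with a new schedule for Stout's theorem which separates the multiplications from the other work.
Like his algorithm and that of Ballard et al.~\cite{CAPS}, it mixes parallel and sequential recursive calls.
Call a step \textit{linear} if scalars are only copied, sent, set to zero, added, or subtracted in it.

\begin{lemma}\label{lem:core}
On a mesh of size $n^2$, Algorithm A multiplies matrices of order $n$ over any ring using $O(n^{2/3})$ linear steps and $O(n^{3/5})$ steps in which scalars are multiplied.
Each processor holds $O(1)$ scalars and $O(1)$ control words.
The control does not depend on the ring or the entries, and every processor knows which steps are the multiplication steps.
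\end{lemma}

\begin{figure}
\noindent To multiply matrices of order $b^k$ held in the store of a cube of edgelength $2c^{2k}$:
\begin{enumerate}
\item If $k=0$, multiply the two scalars and return.
\item View $A$ and $B$ as $b\times b$ arrays of blocks, and set $C=0$.
Divide the $a$ products of~(\ref{eq:scheme}) into $\lambda$ batches of at most $b^2/8$.
\item For each batch in turn:
\begin{enumerate}
\item for each $\rho$ in the batch, form $A^{(\rho)}$ and $B^{(\rho)}$ in the store of a different child;
\item have the children multiply recursively, in parallel;
\item add $w_{\rho ij}A^{(\rho)}B^{(\rho)}$ to $C_{ij}$, for all $i,j$ and all $\rho$ in the batch.
\end{enumerate}
\end{enumerate}
\centerline{Algorithm A: Ring multiplication with few multiplication steps}
\hrulefill
\end{figure}

\begin{pf}
Fix a scheme~(\ref{eq:scheme}) with $b=c^3$, where $c$ is a power of 2 so large that $\lambda=\lceil 8a/b^2\rceil\le b^{3/5}$.
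Pad $n$ to a power of $b$.
A problem of order $b^k$ is given a cube of edgelength $2c^{2k}$.
One octant, the \textit{store}, has $b^{2k}$ processors and holds $A$, $B$ and $C$.
A second octant is divided into $(c^2/2)^3=b^2/8$ cubes of edgelength $2c^{2k-2}$, the \textit{children}.
All stores in the recursion are disjoint, so a processor holds the scalars of at most one store, plus $O(1)$ in transit.

Since the scheme is fixed, steps 3a and 3c consist of $O(1)$ routings, additions and subtractions within the cube.
They take $O(c^{2k})$ linear steps, which we pad to a number depending only on $k$.
Thus all calls at the same level run in lockstep.
The numbers of linear and multiplication steps satisfy
\[
T(k)=\lambda T(k-1)+O(c^{2k}),\qquad M(k)=\lambda M(k-1),\qquad M(0)=1.
\]
As $\lambda\le b^{3/5}<c^2$, for $n=b^k$ we get $T(k)=O(n^{2/3})$ and $M(k)\le n^{3/5}$.

Every processor follows the schedule by keeping the current level, a step counter, and the stack of batch numbers.
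The stack is an integer below $\lambda^k$, so it fits in a word.
At the start each processor finds, in $O(\log n)$ steps, the deepest cube of the recursion that contains it.
After that its role and routing keys at any level take $O(1)$ operations to compute.
\end{pf}

\subsection{Multiplication on Cellular Automata}

Let each entry be encoded in $g$ bits.
We pad so that $n$ and $g$ are powers of 2 and $n^2g=L^3$ for an integer $L$, and use a cube of edgelength $L$.
Matrices are stored in \textit{Z-order}.
Cells are numbered by interleaving the bits of their three coordinates, entries are numbered by interleaving the bits of their two indices, and entry $e$ occupies cells $eg,\dots,eg+g-1$, low-order bit first.
Each cell starts with one bit of $A$ and one of $B$, and ends with one bit of $AB$.
The numbers $n$ and $g$ are written in binary along an edge, starting at a corner.
If $\tau$ and $\beta$ are powers of 2 with $\tau^3=\beta^2g$, then each aligned subcube of edgelength $\tau$ holds a block of order $\beta$.

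A family of rings has \textit{polynomial-time arithmetic} if one Turing machine, given $g$-bit codes of two elements of a ring in the family, finds $g$-bit codes of their sum, difference and product in time polynomial in $g$.
A modulus or defining polynomial can be part of each code.
No parallel algorithm for these operations is assumed.

\begin{theorem}\label{thm:ca}
Let matrices of order $n$ with $g$-bit entries be stored in Z-order.
\begin{enumerate}
\item[(a)] For each family of rings with polynomial-time arithmetic there are an $\epsilon>0$ and a cellular automaton which, whenever $g\le n^\epsilon$, computes their product in $O((n^2g)^{1/3})$ time on $O(n^2g)$ cells.
\item[(b)] For the integers modulo $2^g$, one cellular automaton achieves these bounds for all $n$ and $g$.
The time is optimal, for automata of any size and any fixed placement of the input and output bits with $O(1)$ per cell and no duplication.
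\end{enumerate}
\end{theorem}

In particular, $O(n^2)$ finite automata multiply matrices over any fixed finite ring in $O(n^{2/3})$ time.
Taking a large enough modulus, exact products of matrices of $g$-bit integers take $O((n^2(g+\log n))^{1/3})$ time.

The proof has groups of cells act as one processor, as do Stout's clerks~\cite{Clerks}.
Our groups are filled with data, and are large enough that the time for control is hidden by the time to move this data to the next group.

\begin{lemma}\label{lem:tile}
Let $\tau$ be a power of 2 with $\lg^3L\le\tau\le L$, computable from the input parameters in time polylogarithmic in $L$.
After $O(L)$ steps of preparation, a cellular automaton of edgelength $L$ can simulate a mesh of edgelength $L/\tau$ whose processors have $O(1)$ words of $O(\log L)$ bits and $O(1)$ long registers of $\tau^3$ bits.
Each processor is an aligned subcube of edgelength $\tau$, called a tile.
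A step that operates on words, or copies or sends registers, takes $O(\tau)$ time.
A step in which tiles run a fixed cellular automaton on their own contents, with a common known time bound $t\le L^{O(1)}$, takes $O(t+\tau)$ time.
\end{lemma}
\begin{pf}
A Turing machine simulated along an edge computes $\tau$ and marks off that length by repeated doubling.
Signals copy the length along the three edges at the corner, at $O(\tau)$ time per copy, and the marks are swept through the cube to form the tile boundaries.
The parities of the coordinates are marked too, which defines a snake-like path through each tile.
Firing squads along the three axes in turn then start all cells simultaneously.
All this takes $O(L)$ time.

From then on, each line of each tile parallel to the first axis repeatedly runs a firing squad, delayed to have period $2\tau$.
This gives all cells a common clock, whose periods we call rounds.
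A long register has one bit in each cell of its tile.
Shifting a track once every two steps for one round moves a register to the adjacent tile, and a separate track is used for each direction.

Each tile has a controller, a Turing machine whose tape is the snake-like path.
A word operation takes it $O(\log^3L)=O(\tau)$ steps, and it can broadcast a command through the tile in $O(1)$ rounds.
So every ordinary step can be given the same constant number of rounds.
For a longer step the controllers count off $O(1+t/\tau)$ ordinary steps while the other automaton runs on separate tracks.
Finally, the tiles learn the parameters and their coordinates by passing counters outward from the corner tile, in $O(L/\tau)$ rounds.
\end{pf}

Note that a tile can run any Turing machine that uses space linear in its volume.
\medskip

\noindent\textit{Proof of Theorem~\ref{thm:ca}:}~
(a) Let the scalar operations take at most $(2g)^\kappa$ time, for an integer $\kappa\ge1$, and let $\sigma$ be the least power of 2 which is at least $(2g+\lg L)^\kappa$.
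An aligned cube of edgelength $\sigma$ holds whole entries and has room for a scalar operation.
A Turing machine inside it can therefore add or subtract all of its pairs of entries, one pair at a time, within $\sigma^{\kappa'}$ steps for some constant integer $\kappa'\ge3$.

Let $\tau$ be the least power of 2 such that $\tau\ge\sigma^{\kappa'}$ and $\tau^3/g$ is a power of 4, say $\beta^2$.
Apply Lemma~\ref{lem:tile}, also marking the cubes of edgelength $\sigma$.
A long register now holds a block of order $\beta$.
Two blocks are added or subtracted in $O(\tau)$ time, with the small cubes working in parallel.
In particular each tile can make a zero block by subtracting an input block from itself.
Two blocks are multiplied by a single Turing machine, using the schoolbook method, in linear space and $\tau^{O(1)}$ time.
Since $\tau=(2g+\lg L)^{O(1)}$, a small enough $\epsilon$ ensures that $\tau\le L$ and that a block multiplication takes $O(n^{1/15})$ time.

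Blocks form a ring, so we can run Algorithm A on matrices of order $n/\beta$ over it.
One routing before and one after convert between Z-order and the order used in the store.
By Lemma~\ref{lem:core} the total time is
\[
O\bigl(L+\tau(n/\beta)^{2/3}+n^{3/5}n^{1/15}\bigr)=O(L).
\]

(b) By (a) we may assume $g>n^\epsilon$; the automaton tests this at the start.
Choose $\beta\in\{1,2,4\}$ so that $\beta^2g=\tau^3$ for an integer $\tau$.
Then $\lg^3L\le\tau\le L$.
We show that a tile can add, subtract and multiply $g$-bit integers in $O(\tau)$ time.
A block operation consists of $O(1)$ of these, so Algorithm A then takes $O(\tau n^{2/3})=O(L)$ time.

Apply Lemma~\ref{lem:tile} again, inside the tile, with subtiles of edgelength $\sigma=\Theta(\log^3\tau)$.
An integer consists of $D$ digits of $e=\sigma^3$ bits, each in a subtile.
Routing the digits takes $O(\tau)$ time, and arithmetic on $O(e)$ bits within a subtile takes time polylogarithmic in $g$.
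To add, each subtile determines whether its digits generate or propagate a carry, and one prefix computation finds all carries.
Subtraction is similar.

To multiply, we compute the convolution of the digit sequences by three complex FFTs of length $2D$.
Fixed-point numbers of $O(e+\log D)=O(e)$ bits suffice to recover it exactly by rounding (\cite{SS}; see~\cite[Section 4.3.3]{Knuth}).
In Z-order, the butterflies for bit $j$ of the index exchange data between subtiles $2^{\lfloor j/3\rfloor}$ apart along one axis.
These exchanges are uniform shifts, and their times form a geometric sum which is $O(\tau)$.
Bit reversal is one routing.
There are only $O(\log g)$ arithmetic stages, and each takes polylogarithmic time, including the local computation of roots of unity by their power series in $O(e)$ space.
Each term of the convolution is less than $D2^{2e}\le 2^{3e}$ and so has three digits.
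Routing these to their positions expresses the product as a sum of three integers, which we add.

For the lower bound we apply Gentleman's argument~\cite{Gentleman} to bits.
The top bit of $C(i,j)$ depends on bit $s$ of $A(i,k)$, as is seen by setting $B(k,j)=2^{g-1-s}$ and everything else to 0.
Symmetrically it depends on every bit of $B(k,j)$.
If the time is $T$, then each bit in row $i$ of $A$ is within distance $T$ of the top bit of $C(i,0)$, and hence within $2T$ of the low bit of $B(0,0)$.
Thus $n^2g=O(T^3)$.~$\Box$

\subsection{Packed Matrices}

From here on we use the mesh with words.
For a modulus $2\le q=n^{o(1)}$ let $e=\lceil\lg q\rceil$, and let $\beta$ be the largest power of 2 with $\beta^2(e+1)\le\lg n$.
A matrix modulo $q$ is \textit{packed} if each block of order $\beta$ is stored in one word, in fields of $e+1$ bits, and these words fill a subcube.
Boolean matrices are packed as if they were matrices modulo 2.

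\begin{lemma}\label{lem:packed}
Packed matrices of order $n$ can be multiplied in $O(T)$ time on a mesh of size $O(T^3)$, where $T=(n^2\log q/\log n)^{1/3}$ for the product modulo $q=n^{o(1)}$, and $T=n^{2/3}(\log\log n)^{1/3}/\log^{1/12}n$ for the Boolean product.
\end{lemma}
\begin{pf}
Let $U$ be the word with value 1 in each field.
For blocks $x,y$, let $z$ be $x+y$ or $x+(qU-y)$.
Each field of $z$ is less than $2q$, and it is at least $q$ exactly when the top bit of that field is set in $z+(2^e-q)U$.
Extracting these bits and subtracting $q$ from those fields reduces $z$ modulo $q$.
So blocks are added and subtracted in $O(1)$ time, and they can be multiplied in $O(\beta^3)$ time.
By Lemma~\ref{lem:core} the product takes $O((n/\beta)^{2/3}+\beta^3n^{3/5})=O(T)$ time.

An entry of a Boolean product is 1 iff the corresponding entry of the integer product, which is at most $n$, is nonzero modulo one of the first $r=\lfloor\lg n\rfloor+1$ primes.
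These primes have $O(\log\log n)$ bits.
Make each prime a task, which repacks the operands, multiplies them, and packs the pattern of nonzero entries.
Repacking takes $O(1)$ data movements and polylogarithmic local work.
Now apply Lemma~\ref{lem:farm} with $v=\Theta(n^2\log\log n/\log n)$, combining by bitwise or.
\end{pf}

A matrix is in \textit{row-major order} if the mesh has edgelength $L=\lceil n^{2/3}\rceil$ and entry $(i,j)$ is in processor number $in+j$, the processors being numbered lexicographically.

\begin{lemma}\label{lem:gather}
A row-major matrix modulo $q=n^{o(1)}$, or a pair of them, can be packed at the center of the mesh in $3L/2+O(L/\beta^{2/9})$ steps.
The reverse takes the same time.
\end{lemma}
\begin{pf}
Let $k=\lfloor\beta^{2/3}/2\rfloor$.
Each $k\times k\times k$ subcube collects its entries, of both matrices, in one word at its corner.
This takes $O(\log n)$ steps.
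On each line parallel to the first axis, these words then move to consecutive positions around the middle, keeping their order.
They start together and move at unit speed, so no two need the same link at the same time.
No addresses are sent, as each destination can compute when its word will arrive.
Repeating this for the other axes forms a central cube of words after $3L/2+O(k)$ steps.

For each matrix a word contains at most $k^2$ runs, each of at most $k\le\beta$ entries that are consecutive in row-major order.
A run meets $O(1)$ blocks.
Assign a processor to each run, in a central cube of size $O(n^2/k)$.
It reads its word and writes its entries into the proper blocks, combining by or.
This takes $O(L/k^{1/3})$ time.
All of these movements can be reversed.
\end{pf}

Since $\beta\to\infty$, the multiplication in Lemma~\ref{lem:packed} fits in the center and takes $o(L)$ time.
Hence the very large constants of the bilinear scheme affect only a lower-order term:

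\begin{theorem}\label{thm:three}
If $q=n^{o(1)}$, then two row-major matrices of order $n$ can be multiplied modulo $q$, with row-major output, in at most $(3+o(1))n^{2/3}$ steps.~$\Box$
\end{theorem}

\subsection{Sparse Matrices}

Sparsity also allows us to go below $n^{2/3}$.
We distribute the products of a bilinear scheme among workers, as is done in other models~\cite{CAPS,Clique}.
Here the input is small enough that every worker can have all of it.

\begin{theorem}\label{thm:sparse}
Let $n\le m\le n^2$.
Suppose a subcube of size $O(m)$ holds two matrices of order $n$ over a ring, as lists of at most $m$ nonzero entries, and a list of at most $m$ positions.
The entries of the product at these positions can be computed in $O(T)$ time on a mesh of size $O(T^3)$, where $T=n^{2/3}(m/n^2)^{1/75}$.
\end{theorem}
\begin{pf}
Let $k$ be least such that $b^{2k}\ge n^2/m$, and view the matrices as $b^k\times b^k$ arrays of blocks of order $O(\sqrt m)$.
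The $k$th tensor power of~(\ref{eq:scheme}) has $r=a^k=O((n^2/m)^{1.28})$ products.
Each of its coefficients is a product of $k$ coefficients of~(\ref{eq:scheme}), selected by the digits of the indices, so it can be applied to a scalar in $O(\log n)$ steps.

Task $\rho$ scales each listed entry by its coefficient in $A^{(\rho)}$ or $B^{(\rho)}$, and forms these two dense blocks by concurrent writes with addition.
It multiplies them by Algorithm A.
Each requested position then reads the entry of $A^{(\rho)}B^{(\rho)}$ at its own offset within a block, and scales it by its output coefficient.
The task takes $O(m^{1/3})$ time on a mesh of size $m$, and the answer is the sum over all tasks.
By Lemma~\ref{lem:farm} the time is $O(m^{1/3}(n^2/m)^{0.32})=O(T)$.
\end{pf}

\subsection{Products over Semirings}

The optimality of $\Theta(n^{3/4})$ in~\cite{Stout} assumes that $\Omega(n^3)$ operations are needed.
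We now go below this time for the two semirings to which that algorithm is applied there.

The first half of the next proof adapts the bucketing of Duan and Pettie~\cite{DP}, which builds on Matou\v{s}ek's dominance product~\cite{Mat}.
It leaves an irregular set of triples, which a serial algorithm examines by random access.
The second half arranges for them to be examined using mostly short-range communication.

\begin{theorem}\label{thm:maxmin}
The $(\max,\min)$ product of two real matrices of order $n$ can be computed in $O(n^{35/48}\log n)$ time on a mesh of size $O(n^{35/16})$.
\end{theorem}
\begin{pf}
Pad with $-\infty$ so that $n$ is prime, and replace the $2n^2$ entries by distinct ranks, breaking ties arbitrarily.
Call $(i,k,j)$ \textit{valid} if $A(i,k)<B(k,j)$.
It suffices to find, for each $(i,j)$, the largest $A(i,k)$ in a valid triple.
The triples in which the entry of $B$ is the smaller are handled by transposing.

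Let $r=\lceil n^{1/4}\rceil$ and $\ell=\lceil n/r\rceil$.
Divide the ranks into $r$ intervals, or \textit{bands}, of at most $2n\ell$ each.
For each band and each $i$, sort the entries of row $i$ of $A$ lying in the band, and cut them into consecutive \textit{row pieces} of $\ell$ entries, the last possibly shorter.
For each band and each $k$, do the same with the union of column $k$ of $A$ and row $k$ of $B$, obtaining \textit{middle pieces}.
A band has at most $3n$ pieces of each kind.
Call a valid triple \textit{far} if its two entries are in different middle pieces.

For each band define 0/1 matrices $X$ and $Y$.
Put $X(\rho,\mu)=1$ if row piece $\rho$ and middle piece $\mu$ share an entry.
Put $Y(\mu,j)=1$ if $B(k,j)$ exceeds every entry of $\mu$, where $k$ is the index to which $\mu$ belongs.
Then $(XY)(\rho,j)>0$ iff some far triple $(i,k,j)$ has $A(i,k)\in\rho$.
Let $Z(i,j)$ be the highest such piece of row $i$, over all bands, if there is one.
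Using Algorithm A for each band, Lemma~\ref{lem:farm} computes $Z$ in $O(r^{1/4}n^{2/3})=O(n^{35/48})$ time.
The best valid triple for $(i,j)$ belongs to one of two families:
\begin{enumerate}
\item[(i)] triples with $A(i,k)\in Z(i,j)$;
\item[(ii)] triples with $A(i,k)$ and $B(k,j)$ in the same middle piece.
\end{enumerate}
We treat the families separately.
For (i) the \textit{items} are the entries of $A$, grouped by row piece, and the \textit{index} of $A(i,k)$ is $k$.
For (ii) they are the entries of $B$, grouped by middle piece, and the index of $B(k,j)$ is $j$.
In both cases a piece has at most $\ell$ items, with distinct indices.
We give a pass which examines all triples of the family that involve a chosen set of items, consisting of at least half of those remaining.
These items are then removed.

Let $\beta=\lfloor(n-1)/(4\ell)\rfloor=\Theta(n^{1/4})$, and suppose $m$ items remain.
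For $z\ne0$ let $H(z)$ count the ordered pairs of remaining items that are in the same piece and whose indices differ by $z$ modulo $n$.
Then $\sum_z H(z)\le m\ell$.
Since $n$ is prime, averaging over $y\ne0$ shows that some $y$ satisfies
\[
\sum_{0<|e|<\beta}H(ye)\;\le\;\frac{2\beta m\ell}{n-1}\;\le\;\frac m2 .
\]
Renumber each index $x$ as $xy^{-1}\bmod n$, permuting the matrices accordingly, and divide them into blocks of order $\beta$.
Call a remaining item \textit{isolated} if its block contains no other remaining item of its piece.
Two indices in the same block originally differed by $ye$ with $|e|<\beta$, so at least $m/2$ items are isolated.

To find $y$, let $M$ be the 0/1 matrix of pieces versus indices of the remaining items in one band.
That band's contribution to $H(z)$ is the sum of the $z$th cyclic diagonal of $M^{T}M$.
Hence Lemma~\ref{lem:farm} gives $H$ in $O(n^{35/48})$ time.
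Data movements on $O(n\beta)$ records then select $y$.

Now consider blocks $A_{IK}$, $B_{KJ}$, $Z_{IJ}$.
For (i), each position $(i,j)$ looks up the isolated item of $A_{IK}$ in piece $Z(i,j)$, of which there is at most one.
It reads the matching $B(k,j)$ and keeps $A(i,k)$ if the triple is valid.
For (ii), each $A(i,k)$ looks up the isolated item $B(k,j)$ of $B_{KJ}$ in its own middle piece, again at most one.
If the triple is valid it writes its value to position $(i,j)$, combining by maximum.
Either case is $O(1)$ data movements on $O(\beta^2)$ records.
So Lemma~\ref{lem:block} applies with $\theta=1$, and takes $O(n^{3/4}\beta^{-1/12})=O(n^{35/48})$ time.
After $O(\log n)$ passes no items remain.
\end{pf}

For $(\min,+)$ the gain is smaller.
We use Fredman's comparison of differences~\cite{Fredman} together with word packing, which is familiar from serial algorithms such as Chan's~\cite{Chan}.

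\begin{theorem}\label{thm:minplus}
The $(\min,+)$ product of two real matrices of order $n$, with a minimizing index for each entry, can be computed in $O(T)$ time on a mesh of size $O(T^3)$, where $T=n^{3/4}/\log^{1/36}n$.
\end{theorem}
\begin{pf}
Any infinite entries can be replaced by a large finite value.
Let $\gamma=\Theta(\log^{1/3}n)$ be a power of 2 and let $\beta=\gamma^4$.
We multiply blocks of order $\beta$ on a mesh of size $\beta^2$ in $O(\gamma\beta^{2/3})$ time.
Lemma~\ref{lem:block} with $\theta=\gamma$ then gives time $O(n^{3/4}\gamma^{-1/12})$, as required.

Divide the $\beta$ middle indices into groups of $\gamma$.
For each $k,k'$ in the same group, list the $2\beta$ numbers $A(i,k)-A(i,k')$ and $B(k',j)-B(k,j)$, and let the rank of each be the number of smaller ones in the list.
Then $A(i,k)+B(k,j)\le A(i,k')+B(k',j)$ iff the rank for $i$ is at most the rank for $j$.
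The $\gamma^2$ ranks belonging to one group and one row, or one column, fit in a word, its \textit{signature}.
There are $2\gamma\beta^2$ differences in all, so the signatures can be built in $\gamma$ rounds of data movements, one for each position of $k'$ within its group.
This takes $O(\gamma\beta^{2/3})$ time.

Now cut the blocks into subblocks of order $\gamma$, each carrying its $\gamma$ signatures.
A cube of size $\gamma^2$ multiplies two subblocks in $O(\gamma^{2/3})$ time, as follows.
Position $(i,j)$ reads its two signatures and compares all their fields by one subtraction with guard bits.
Using precomputed masks and $O(\log\gamma)$ shifts, it forms for every $k$ the conjunction of the results over $k'$.
Binary search finds a $k$ for which the conjunction is true, and the position reads $A(i,k)$ and $B(k,j)$.
Systolic multiplication, with subblocks as entries and these cubes as processors, takes $O((\beta/\gamma)\gamma^{2/3})=O(\gamma\beta^{2/3})$ time.
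\end{pf}

\section{Graphs and Paths}

Graphs are directed, with vertices $0,\dots,n-1$.
Repeated squaring with Theorem~\ref{thm:maxmin} immediately lowers the exponent for bottleneck paths.

\begin{corollary}\label{cor:apbp}
Given the weight matrix of a graph, all-pairs bottleneck values can be computed in $O(n^{35/48}\log^2n)$ time on a mesh of size $O(n^{35/16})$.~$\Box$
\end{corollary}

For the other two path problems we cannot afford $\log n$ squarings.
We follow the approach of Ullman and Yannakakis~\cite{UY} and Zwick~\cite{Zwick}, in which long paths are routed through a small set of vertices.
The next lemma finds such a set deterministically, without needing the paths to be listed.
Throughout, $t=2^s$ is the least power of 2 which is at least $\lg^3n$.

\begin{lemma}\label{lem:hit}
Consider at most $n^2$ sets, each containing at least $t$ vertices.
A query names a residue class and returns which of the sets meet it.
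Using $O(\log^{22}n)$ queries, and $O(1)$ data movements on the answers to each, one can find a set $S$ of $O(n/\log^2n)$ vertices meeting all the sets.
\end{lemma}
\begin{pf}
Let $P=\lceil\lg^8n\rceil$.
The number $\pi$ of primes in $(P,2P]$ is at least $t^2\lg n$.
The candidates are the residue classes modulo these primes, at most $2P\pi=O(\log^{16}n)$ in all.
Fix $t$ vertices in one of the sets.
Each difference between two of them has at most $\lg n$ prime factors, so they are distinct modulo at least half of the primes.
Hence every set meets at least $t\pi/2$ candidates.
For any collection of the sets, then, some candidate meets a fraction at least $t/(4P)$ of them.

Repeatedly query all candidates, and add to $S$ the one meeting the most sets not yet met.
This ends after $O((P/t)\log n)=O(\log^6n)$ rounds.
Each round adds $O(n/P)$ vertices, so $|S|=O(n\log n/t)$.
\end{pf}

For transitive closure we can afford neither to list paths nor to answer the queries by dense products.
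Instead we find a sequence of distances, each twice the preceding one, at which there are few pairs of vertices, and answer the queries by Theorem~\ref{thm:sparse}.
The use of a single sparse distance layer goes back to Alon, Galil and Margalit~\cite{AGM} and Tiskin~\cite{Tiskin}.

\begin{theorem}\label{thm:tc}
Given the adjacency matrix of a graph in row-major order on a mesh of edgelength $\lceil n^{2/3}\rceil$, Algorithm B computes its transitive closure, in the same order, in
\[
3n^{2/3}+O(n^{2/3}/\log^{1/13}n)
\]
steps.
On this mesh $3n^{2/3}-O(n^{4/9})$ steps are necessary, for any fixed placement with at most one input entry and one output entry per processor and no duplication.
\end{theorem}

\begin{figure}
\noindent Let $d(u,v)$ be the number of edges on a shortest path, and let $R_x=\{(u,v):d(u,v)\le x\}$.
Relations are treated as Boolean matrices.
\begin{enumerate}
\item Pack the adjacency matrix at the center of the mesh.
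\item Find a polylogarithmic $\ell\ge1$ such that the layers $D_j=\{(u,v):d(u,v)=2^j\ell\}$, $0\le j\le s$, together have at most $m=\lceil n^2/\lg^{1800}n\rceil$ pairs. List them.
\item Find a set $S$ of $O(n/\log^2n)$ vertices such that each pair in $D_s$ has a shortest path through $S$.
\item Let $Q=R_{2t\ell}$, and compute the transitive closure $Z$ of $Q\cap(S\times S)$.
\item Compute $Q\cup QZQ$ and unpack it.
\end{enumerate}
\centerline{Algorithm B: Transitive closure in 3-space}
\hrulefill
\end{figure}

\begin{pf}
We compute the reflexive closure; one more packed product gives the version without empty paths.
Every pair output is joined by a path.
Conversely, suppose $v$ is reachable from $u$.
If $d(u,v)<t\ell$ then $(u,v)\in Q$.
Otherwise cut a shortest path into segments of $t\ell$ edges and a shorter remainder.
The ends of each full segment form a pair in $D_s$, so the segment can be replaced by one of equal length through a vertex of $S$.
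In the sequence consisting of $u$, these vertices, and $v$, consecutive members are at distance at most $2t\ell$.
Thus $(u,v)\in QZQ$.

By Lemma~\ref{lem:gather}, packing and unpacking together take $3n^{2/3}+O(n^{2/3}/\log^{1/9}n)$ steps.
Everything else occurs in a central cube of edgelength $o(n^{2/3})$.

For step 2, let $h=\Theta(\log^{1801}n)$ be a power of 2 and put $F(x)=\sum_{j=0}^s|R_{2^jx}|$.
Then $F(h)-F(0)\le(s+1)n^2$.
Repeatedly bisect $[0,h]$, keeping the half on which $F$ increases less.
This yields an $\ell$ with
\[
F(\ell)-F(\ell-1)\le(s+1)n^2/h\le m .
\]
Since $D_j\subseteq R_{2^j\ell}\setminus R_{2^j(\ell-1)}$, the layers have at most $m$ pairs in all.
Each $R_x$ that is needed is a power of $R_1$ and takes $O(\log\log n)$ packed Boolean products, with $O(1)$ matrices stored at a time.
So the search takes $O((\log\log n)^3)$ products, which also suffices to form each $D_j=R_{2^j\ell}\setminus R_{2^j\ell-1}$.
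To list a layer, number its ones by a prefix sum over the packed words, and have each list position read the word containing its pair.
The lists occupy a cube of size $O(m)$.

For step 3, call a sequence of vertices a \textit{chain} if its consecutive pairs are in $D_0$.
For $(u,v)\in D_j$ let $X_j(u,v)$ be the set of all vertices, other than $v$, on chains of $2^j$ links from $u$ to $v$.
These vertices lie on shortest paths from $u$ to $v$, and any one shortest path shows that $|X_s(u,v)|\ge t$.
Apply Lemma~\ref{lem:hit} to the sets $X_s(u,v)$.
To answer a query $\Gamma$, let $H_j$ consist of the pairs in $D_j$ for which $X_j$ meets $\Gamma$.
The middle vertex of a chain for a pair in $D_{j+1}$ is at distance exactly $2^j\ell$ from the start and to the end, by the triangle inequality.
Therefore
\[
H_0=\{(u,v)\in D_0:u\in\Gamma\},\qquad H_{j+1}=D_{j+1}\cap(H_jD_j\cup D_jH_j).
\]
A query thus takes $2s$ products in which both operands and the requested positions are lists of at most $m$ pairs.
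By Theorem~\ref{thm:sparse}, over the integers modulo $n+1$, each takes $O(n^{2/3}/\log^{24}n)$ time.
All the queries together take $O(n^{2/3}/\log n)$.

In step 4, extract the submatrix of $Q$ on $S$ and square it $O(\log n)$ times by Algorithm A, resetting nonzero entries to 1 each time.
This takes $O(|S|^{2/3}\log n)=O(n^{2/3}/\log^{1/3}n)$ time.
The rest of steps 4 and 5 takes $O(\log\log n)$ packed products and data movements on packed matrices.
By Lemma~\ref{lem:packed}, the time for all the work in the center is
\[
O\bigl(n^{2/3}(\log\log n)^{10/3}/\log^{1/12}n\bigr)=O(n^{2/3}/\log^{1/13}n).
\]

For the lower bound, only $O(n^{4/3})$ processors lack an input or an output entry.
So there are cubes of edgelength $O(n^{4/9})$ at two opposite corners, the first holding more than $n$ inputs and the second more than $3n$ outputs.
Choose an input $(x,y)$ in the first with $x\ne y$, and an output $(u,v)$ in the second with $u\ne v$, $u\ne y$ and $v\ne x$.
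In the graph whose only other edges are $(u,x)$ and $(y,v)$, omitting loops, $v$ is reachable from $u$ iff $(x,y)$ is an edge.
Information must therefore travel between the two corner cubes.
\end{pf}

For weighted graphs there is time to list paths, and the argument is simpler.

\begin{theorem}\label{thm:apsp}
Given the real weight matrix of a graph with no negative cycles, all-pairs distances can be computed in $O(n^{3/4}\log\log n/\log^{1/36}n)$ time on a mesh of size $o(n^{9/4})$.
\end{theorem}
\begin{pf}
Set the diagonal to 0 and square $s+1$ times using Theorem~\ref{thm:minplus}, obtaining the matrix $Q$ of least weights of walks with at most $2t$ edges.
From the minimizing indices of the first $s$ squarings, record for each pair a least-weight walk with at most $t$ edges, if one exists.
Record it as a sequence of $t+1$ vertices, with repetitions allowed.
Apply Lemma~\ref{lem:hit} to the sequences that have no repeated vertex.
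There are $O(n^2t)$ records, so building the sequences and finding $S$ takes $n^{2/3}\log^{O(1)}n$ time.
Compute the $(\min,+)$ closure $Z$ of the submatrix of $Q$ on $S$ by repeated squaring, in $O(|S|^{3/4}\log n)=O(n^{3/4}/\log^{1/2}n)$ time.
Output the entrywise minimum of $Q$ and the $(\min,+)$ product $QZQ$, where $Z$ is infinite outside $S\times S$.
The $O(\log\log n)$ products of order $n$ dominate the time.

Each finite output is the weight of a walk.
Conversely, take a shortest path with as few edges as possible, and cut it into segments of $t$ edges and a shorter remainder.
The walk recorded for the ends of a full segment has the same weight as the segment.
It has no repeated vertex, for otherwise deleting a cycle would give a shortest path with fewer edges.
So it meets $S$.
Substituting the recorded walks gives a shortest walk which $S$ divides into parts of at most $2t$ edges.
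Its weight is therefore attained by $Q$ or $QZQ$.
\end{pf}

\section{Final Remarks}

For integer matrices the physical limit can be reached up to a constant factor, with every bit and every unit of distance counted.
The results are asymptotic.
The constants of the bilinear scheme are very large, and the $o(1)$ terms in Theorems~\ref{thm:three} and~\ref{thm:tc} decrease extremely slowly.
Those two theorems, and the results for $(\min,+)$, also rely on placing many small values in one word.
We have not shown that a cellular automaton can compute a Boolean product, or a transitive closure, in $O(n^{2/3})$ time.

Several other questions remain.
We do not settle Stout's question of whether inverses and determinants can be computed in $O(n^{2/3})$ time.
We have no reason to think that the exponents $1/75$ and $35/48$ are optimal.
Finally, now that $(\min,+)$ products can be computed serially in truly subcubic time~\cite{AV}, can they be computed in 3-space in $O(n^{3/4-\epsilon})$ time for some $\epsilon>0$?

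\end{document}
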